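# Depth Patterns and the Confinement of Chemotactic Movement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study run-and-tumble movement steered by depth patterns of order two. An organism turns at a reduced rate $a\in(0,1)$, instead of rate $1$, as long as its position is deeper than an earlier one. The outcome depends on which earlier position is used. If it is the last turning point, we prove positive recurrence and a bound on the expected homing time, for every dimension $d\ge2$, every $a$, and every reference distribution with a positive density. If it is the immediately preceding position, one obtains the standard kinetic model of bacterial chemotaxis with sign response, and we prove that confinement can fail. For every $d\ge3$ and every sufficiently small $a$, there is a distribution with a smooth, strongly log-concave density for which the organism tends to infinity almost surely, and with positive probability at linear speed. The same happens if the organism senses the density instead of the depth. For this second rule, the planar case and the case of larger $a$ remain open.

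## 1 Introduction

A depth pattern records which of several consecutive positions lie closer to the center of a reference distribution $Q$, and forgets everything else. Betken and Schnurr (2024) introduced these patterns as a multivariate counterpart of the ordinal patterns of Bandt and Pompe (2002), measuring centrality by Tukey's halfspace depth. Their limit theorems take a stationary track as given. They name movement that reacts to $Q$ as a next step, and they conjecture that depth patterns are suited to myopic organisms, in particular to chemotactic bacteria.

This raises a question that precedes any statistical analysis. Picture an organism that moves along straight runs and occasionally tumbles into a random new direction. It senses neither distances nor gradients. It only knows whether it is now deeper than before, and if so, it postpones the next tumble. Does it find the center and stay close to it? In other words, does ordinal depth information produce a stationary track at all?

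One expects a positive answer, because depth regions are nested, bounded and convex, and there is no false peak. We show that the answer depends on the meaning of "before".

- If the organism compares with its last turning point, it is confined for every $Q$ with a positive density, in every dimension $d\ge2$. Once a depth region contains a sufficiently large ball of radius $r$, it is reached from distance $t$ after $O(t^2/r)$ runs on average, uniformly in $Q$ (Theorem 3.1).
- If it compares with the position it has just left, it can be driven away. For $d\ge3$ and a sufficiently strong response, we construct a smooth, strongly log-concave $Q$ for which the walk is transient (Theorem 4.1).

The second statement is our main result. It also applies when the density of $Q$ is read as the concentration of an attractant. Hence a static, smooth, log-concave attractant need not confine bacteria in the classical run-and-tumble model.

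Section 2 contains the definitions and reviews earlier work. Sections 3 and 4 treat the two rules, and Section 5 discusses what remains open. The appendices contain the estimates for an auxiliary planar chain.

## 2 Mathematical and historical background

We write $B(z,r)$ for closed balls and $\mu(\varphi)$ for $\int\varphi\,d\mu$. The halfspace depth (Tukey, 1975) of $z\in\mathbb R^d$ is
$$D_Q(z)=\inf\{Q(H): H\ni z\text{ a closed halfspace}\}.$$
The following definition covers depths and concentrations at the same time.

**Definition 2.1.** A *landscape* is a continuous function $S:\mathbb R^d\to(0,\infty)$, vanishing at infinity, such that for every $z$ the set $K(z)=\{S\ge S(z)\}$ is convex and has $z$ on its boundary.

The interior of $K(z)$ is then $\{S>S(z)\}$, and the level sets of $S$ are Lebesgue null. Positive, strictly log-concave densities are landscapes. So is $D_Q$ whenever $Q$ has an everywhere positive density. Continuity, convexity and decay are classical (Donoho and Gasko, 1992), and pushing a minimal halfspace outwards strictly lowers its mass.

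Following Betken and Schnurr (2024), the *depth pattern* of $z_1,\dots,z_p$ has $i$-th entry $\#\{j:S(z_j)\ge S(z_i)\}$. The pattern $(2,1)$ thus means that the second point is deeper than the first.

**Definition 2.2.** Let $a\in(0,1)$. From a turning point $z$, the walker chooses a direction $v$ uniformly on the unit sphere and moves with unit speed. The run ends at rate $a$ at times $t<\tau(z,v)$ and at rate $1$ afterwards. We write $T$ for its duration and $X_0,X_1,\dots$ for the turning points. We distinguish two cases:

- **(A)** For the *anchored walk*, $\tau(z,v)=\sup\{t>0:S(z+tv)>S(z)\}$, with $\sup\emptyset=0$.
- **(L)** For the *local walk*, $\tau(z,v)$ is the first maximizer of $t\mapsto S(z+tv)$ on $[0,\infty)$.

In case (A), the low rate applies while the last turning point and the current position form the pattern $(2,1)$. In case (L), $S$ increases strictly up to time $\tau$ and does not increase afterwards. The low rate therefore applies while the immediately preceding position and the current one form this pattern.

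Given $v$, the density of $T$ lies between $ae^{-t}$ and $e^{-at}$. Hence the steps are dominated by an exponential variable of rate $a$, and the transition density of $(X_n)$ is bounded below on compact sets. Moreover,
$$\mathrm E[T\mid v]=1+(1-a)\int_0^\tau e^{-at}dt,\qquad \mathrm E[T^2\mid v]=2\int_0^\tau te^{-at}dt+2(1+\tau)e^{-a\tau}.\tag{1}$$

For smooth, strictly log-concave $S$, a change of units turns the rate of the local walk into $1-\chi\operatorname{sign}\langle v,\nabla S\rangle$, where $a=(1-\chi)/(1+\chi)$. This is the run-and-tumble model of Stroock (1974) and Alt (1980) with sign response and sensitivity $\chi$. Its confinement in a fixed landscape has been studied as follows.

1. Calvez, Raoul and Schmeiser (2015) prove the existence and exponential stability of a stationary state in dimension one.
2. Mischler and Weng (2017) extend this to radially symmetric $S$ in every dimension.
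3. Evans and Yoldaş (2023) remove the symmetry. They assume that $\log S\to-\infty$, that $|\nabla\log S|$ is bounded and stays away from zero at infinity, and that the Hessian of $\log S$ tends to zero.
4. Evans and Yoldaş (2024) treat non-uniform tumbling kernels, and Bouin, Evans and Ziviani (2025) treat unbounded velocities.

In the first three results, distant contours look flat on the scale of a run. Theorem 4.1 shows that convexity cannot replace this property. Directed motion of bacteria is known to arise from additional mechanisms, such as funnel gates (Tailleur and Cates, 2009). We know of no earlier example of escape from a log-concave attractant in the model above.

## 3 Movement based on the depth of the last turning point

In this section we consider case (A).

**Theorem 3.1.** *Let $d\ge2$ and $a\in(0,1)$. There are constants $r_0$ and $C$, depending only on $d$ and $a$, such that the anchored walk in any landscape $S$ has the following properties.*

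*(i) If $K=\{S\ge\alpha\}$ contains a ball $B(o,r)$ with $r\ge r_0$, then for every $z\notin K$,*
$$\mathrm E_z\min\{n:X_n\in K\}\le C|z-o|^2/r.$$

*(ii) The chain $(X_n)$ is positive Harris recurrent, and its invariant distribution has finite moments of all orders. In particular, the depth pattern frequencies of $(X_n)$ converge almost surely, for every order and every starting point.*

**Remark 3.2.** The squared distance is also the Lyapunov function used for normalized gradient descent on quasi-convex functions; see Hazan, Levy and Shalev-Shwartz (2015). Here no gradient is available. Its place is taken by an average of normals to a single contour.

*Proof of Theorem 3.1.* Let $G$ and $c$ be as in Lemma 3.3 below.

(i) Let $H_k$ be the minimum of $k$ and the hitting index of $K$. For $z\notin K$ we have $K(z)\supset K$, so
$$\mathrm E_z|X_1-o|^2\le|z-o|^2+C-2cr1_G(z).$$
Summing up to $H_k$ gives
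$$2cr\,\mathrm E\sum_{n<H_k}1_G(X_n)\le|z-o|^2+C\,\mathrm EH_k.$$
By the second part of the lemma, the expected sum is at least $c\,\mathrm EH_k-1$. Hence $(2c^2r-C)\mathrm EH_k\le|z-o|^2+2cr$. Since $|z-o|\ge r$, the claim follows for large $r_0$.

(ii) Fix $k\ge1$, put $V(z)=|z|^{2k}$, and let $P$ be the transition kernel. For every $r$, we have $K(z)\supset B(0,r)$ for all $z$ outside a compact set $K_r$. Taylor's formula and the lemma give
$$PV(z)\le V(z)+\big(C_k-2kcr1_G(z)\big)|z|^{2k-2}+C'1_{K_r}(z),$$
where $C_k$ does not depend on $r$. Apply this twice, use the second part of the lemma, and take $r$ large. Then $P^2V\le V-|z|^{2k-2}$ outside a compact set. Compact sets are small, so Foster's criterion and its moment bound apply (Meyn and Tweedie, 2009, Chapters 11 and 14). The last assertion is the ergodic theorem for Harris chains. ∎

**Lemma 3.3.** *Let $G=\{z:\operatorname{vol}(K(z)\cap B(z,2))\ge\frac12\operatorname{vol}B(0,1)\}$. There are $c,C>0$, depending only on $d$ and $a$, such that*
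$$\langle z-o,\mathrm E_z[X_1-z]\rangle\le C-cr1_G(z)\quad\text{whenever }B(o,r)\subset K(z),$$
*and $\mathrm P_z(X_1\in G\cap B(z,1))\ge c$ for all $z$.*

*Proof.* Let $w(t)=(1-a)|\mathcal S^{d-1}|^{-1}\int_t^\infty e^{-au}u^{1-d}du$, and let $n$ be the outer normal of $K(z)$. By (1), polar coordinates and the divergence theorem,
$$\mathrm E_z[X_1-z]=-\int_{K(z)}\nabla_{z'}w(|z'-z|)\,dz'=-\int_{\partial K(z)}w(|z'-z|)\,n(z').$$
The singularity at $z$ does not contribute, because $w(t)=o(t^{1-d})$.

Write $z-o=(z'-o)-(z'-z)$. On $\partial K(z)$ we have $\langle z'-o,n\rangle\ge r$. Since $w$ decreases, the divergence theorem also gives $\int_{\partial K(z)}\langle z'-z,n\rangle w\le d\int_{\mathbb R^d}w<\infty$. Therefore
$$\langle z-o,\mathrm E_z[X_1-z]\rangle\le C-r\int_{\partial K(z)}w.$$
As $z\in\partial K(z)$, the set $K(z)$ fills at most half of $B(z,2)$. For $z\in G$, the relative isoperimetric inequality thus bounds the last integral from below.

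For the second claim, split $B(z,1)$ into two parts of equal volume at the median of $S$. If $z'$ lies in the shallower part, then $K(z')\cap B(z',2)$ contains the deeper part. So the shallower part lies in $G$, and the transition density is bounded below on it. ∎

## 4 Movement based on the most recent depth

We turn to case (L). The main result is stated first, and the propositions behind it follow.

**Theorem 4.1.** *For every $d\ge3$ there is $a_0>0$ with the following property. For every $a\in(0,a_0)$ there is a distribution $Q$ on $\mathbb R^d$ with density proportional to $e^{-U}$, where $U\in C^\infty$ and $\operatorname{Hess}U\ge2I$, such that for both $S=D_Q$ and $S=e^{-U}$ the local walk satisfies*
$$\mathrm P_z(|X_n|\to\infty)=1,\qquad \mathrm P_z\Big(\liminf_{n\to\infty}|X_n|/n>0\Big)>0$$
*for every $z$. The position in continuous time also tends to infinity almost surely, so there is no stationary distribution.*

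The idea is as follows. The depth regions resemble long needles, whose tips wind slowly along a tube. A run that ends inside the tube is longer when the tip recedes from it. This gives a drift along the tube which changes sign in each period. Where this drift points inwards, the tip brings the walker close to a long flat side of the contours. There the walker makes very long runs and leaves quickly. It lingers where the drift points outwards.

Rectification by a position-dependent diffusivity goes back to Büttiker (1987) and Landauer (1988). The difficulty here is that convexity forces an additional inward drift, which the ratchet has to overcome.

### 4.1 A planar chain and a tube

Write $z=(x,y,\zeta)\in\mathbb R\times\mathbb R^2\times\mathbb R^{d-3}$ and $v=(v_1,\rho\omega,v')$ with $\rho\ge0$ and $|\omega|=1$. For $d=3$, all terms containing $\zeta$ are omitted. The vector $\omega$ is uniform on the circle and independent of $(v_1,\rho)$. The variable $\rho$ has density $(d-2)\rho(1-\rho^2)^{(d-4)/2}$ on $(0,1)$, so $\mathrm E\rho^{-3/2}<\infty$. Given $\rho$, the variable $v_1$ is symmetric with second moment $(1-\rho^2)/(d-2)$.

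For $R\ge10$, $L\ge10R$ and $M^{2/3}\ge10L$, define a wedge, a triangle, a strip and a truncated wedge by
$$W=\{|y_2|\le y_1\},\qquad\Delta=W\cap\{y_1\le R\},$$
$$\Lambda=W\cap\{y_1\le L,\ |y_2|\le R\},\qquad W_M=W\cap\{y_1\le M,\ y_2\ge-M^{2/3}\}.$$
We allow $W_\infty=W$. Then $\Delta\subset\Lambda\subset W_M$. Let $g_\Delta$, $g_\Lambda$ and $g$ be the distances to these three sets.

Given $m\in\mathbb R^2$, the closed convex sets
$$\Delta\cap B(m,r),\qquad\Lambda\cap\{g_\Delta\le r\},\qquad W_M\cap\{g_\Lambda\le r\},\qquad\{g\le r\}\qquad(r\ge0)$$
are nested. We call them *regions*. Their normal field $n_m(y)$ is the gradient of $|y-m|$ on $\Delta$, of $g_\Delta$ on $\Lambda\setminus\Delta$, of $g_\Lambda$ on $W_M\setminus\Lambda$, and of $g$ elsewhere.

For every $y$ and almost every $\omega$, there is $\ell=\ell(y,\omega)\ge0$ such that $\langle\omega,n_m(y+u\omega)\rangle$ is negative for almost all $u\in(0,\ell)$ and positive for almost all $u>\ell$. The *best point* $Y^*=y+\ell\omega$ lies in every region that the ray meets.

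The *planar chain* moves from $y$ to $Y'=y+\rho T\omega$, where $T$ has rate $a$ before time $\ell/\rho$ and rate $1$ afterwards. Here we allow $a=0$. In that case
$$Y'=Y^*+\xi\omega,$$
where $\xi$ is $\rho$ times an independent standard exponential variable. The invariant distribution, which is provided by Lemma A.1, is denoted by $\mu^M_{a,m}$.

Let $\Gamma$ be the boundary of the rectangle $[R/4,R/3]\times[-R,R]$. Choose a smooth function $m:\mathbb R\to\Gamma$ of period $s_*$, depending only on $R$, which runs once around $\Gamma$ per period without reversing. It moves to the right on the top side and to the left on the bottom side, so slowly that $|m'|+|m''|\le(6R)^{-3}$. Put
$$f_0(s,y)=s+|y-m(s)|^2.$$

On $\mathbb R\times\{g_\Delta\le1\}$ we have $|y-m|\le3R$ and $\partial_sf_0\ge1/2$. Moreover, $e^{f_0}$ is convex there. Indeed, along a direction $(\sigma,\eta)$, with $\eta'=\eta-\sigma m'$,
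$$f_0'=\sigma+2\langle y-m,\eta'\rangle,\qquad f_0''=2|\eta'|^2-2\sigma^2\langle y-m,m''\rangle.$$
Since $\sigma^2\le2f_0'^2+72R^2|\eta'|^2$, we get $f_0''+f_0'^2\ge0$.

For $\varepsilon\in(0,1)$ and $M<\infty$, define a unit field $n$ on $\mathbb R^d$ as follows. If $y\in\Delta$, it is the normalized gradient of $f_0(\varepsilon x,y)$. Otherwise it is $(0,n_m(y),0)$, which does not depend on $m$. The *tube walk* tumbles at rate $a$ where $\langle v,n\rangle<0$ and at rate $1$ elsewhere. At its turning points, $(\varepsilon x\bmod s_*,\,y)$ is a Markov chain.

For each $z$, we have
$$\langle z'-z,n(z')\rangle\ne0\quad\text{for almost all }z',\tag{2}$$
because for fixed $x'$ the zeros lie on finitely many lines and circles. The same holds for $n_m$ in the plane.

**Proposition 4.2.** *There are $R,L,M<\infty$ and $a_0>0$, depending only on $d$, such that for every $a\in(0,a_0)$ and a suitable $\varepsilon>0$, the stationary mean step of the tube walk in the $x$-direction is positive.*

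We first show how this yields the theorem.

*Proof of Theorem 4.1.* Fix the parameters of Proposition 4.2. For large $k$, put $\Phi_k=kg_\Delta+k^2g_\Lambda+k^3g$ and
$$f_k(x,y)=\begin{cases}\max\{f_0(\varepsilon x,y),\ \varepsilon x+\Phi_k(y)\},&g_\Delta(y)\le1,\\ \varepsilon x+\Phi_k(y),&g_\Delta(y)>1.\end{cases}$$
Where $g_\Delta>9R^2/k$, this equals $\varepsilon x+\Phi_k$. Hence $f_k$ is continuous, and it increases in $x$ with slope at least $\varepsilon/2$. Each sublevel set has the form $\{x\le\psi(y)\}$ with $\psi$ locally concave, so it is convex. The normalized gradient of $f_k$ equals $n$ for $y$ in the interior of $\Delta$. It differs from $n$ by $O(1/k)$, uniformly, almost everywhere on $\{g_\Delta>9R^2/k\}$.

The function
$$f=\max\{f_k,\ -\varepsilon x,\ |\zeta|^{1/2}\}$$
satisfies the assumptions of Lemma 4.4 below. Apply that lemma with tolerance $1/k$, and let $S$ be either of the two resulting landscapes.

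Let $O=\{x\ge x_0,\ |\zeta|\le x^{3/2}\}$. Since $f_k\ge\varepsilon x$, we can take $x_0$ so large that $f=f_k$ on $B(z,k)$ for all $z\in O$. On these balls, all normals of $S$ are within $C/k$ of $n$, except on a set of volume $O(1/k)$ per unit ball.

We now compare one step of the local walk with one step of the tube walk, both started at $z\in O$. If an outer normal of $K(z+tv)$ at $z+tv$ has negative inner product with $v$, then $t\le\tau$. If the inner product is positive, then $t\ge\tau$. The two rates therefore agree almost everywhere, except in three cases: $t>k$; the point $z+tv$ is exceptional; or $|\langle v,n(z+tv)\rangle|\le C/k$. The total variation distance of the two steps is at most
$$\mathrm E\int_0^\infty e^{-at}\,1\{\text{the rates differ at }z+tv\}\,dt.$$

The contributions of the first two cases tend to zero as $k\to\infty$, uniformly in $z$. So does that of the third. Indeed, any sequence of translates $n(z_j+\cdot)$ has a subsequence converging almost everywhere. The limit is a translate of $n$ if the $y_j$ stay bounded, and a constant field if $|y_j|\to\infty$. Both kinds of limit satisfy (2).

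Consider the chain that moves like the local walk from points of $O$ and like the tube walk from all other points. For large $k$, Lemma 4.3 below shows that it satisfies $\liminf x_n/n>0$ almost surely. Since $|\zeta_n|=O(n)$, it eventually stays in $O$. Its steps have densities. Hence the starting points from which it never leaves $O$, with positive probability, form a set of positive volume. Until it leaves $O$, it coincides with the local walk.

Let $E=\{\liminf x_n/n>0\}$, and let $u(z)=\mathrm P_z(E)$ for the local walk. We have shown that $u>0$ on a set of positive volume. Since $u(z)=\mathrm E_zu(X_1)$, the function $u$ is bounded away from zero on compact sets. By Lévy's zero-one law, $u(X_n)\to1_E$ almost surely. Thus $|X_n|\to\infty$ off $E$ as well as on $E$.

Finally, the tumbling rate is at least $a$. Visits to a ball at arbitrarily late times would therefore force infinitely many turning points in a larger ball. ∎

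**Lemma 4.3.** *In the setting of Proposition 4.2 there is $\delta>0$ with the following property. Let $\tilde P$ be a kernel on $\mathbb R^d$ whose step lengths are dominated by an exponential variable of rate $a$, and which is everywhere within total variation distance $\delta$ of the kernel $P$ of the tube walk. Then the $\tilde P$-chain satisfies $\liminf x_n/n>0$ almost surely.*

*Proof.* Let $\theta$ be as in Lemma A.1, and put $V=\exp(\min\{\theta,a\}\,g/8)$. By that lemma and Jensen's inequality, $PV^j\le\gamma V^j+C$ for $j=1,2$ and some $\gamma<1$. The function $g$ is 1-Lipschitz, so the Cauchy–Schwarz inequality gives $|\tilde PV^j-PV^j|\le C\sqrt\delta\,V^j$. For small $\delta$, the kernel $\tilde P$ thus satisfies both drift inequalities with a fixed $\gamma'<1$.

The chain $(\varepsilon x\bmod s_*,y)$ under $P$ is $V$-uniformly ergodic (Meyn and Tweedie, 2009, Chapter 16). Let $\bar v>0$ be its stationary mean step in $x$. Solving the Poisson equation gives a function $\varphi$ with $|\varphi|\le CV$ and $P(x+\varphi)=x+\varphi+\bar v$.

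For $\Psi=x+\varphi-\delta^{1/4}V$ and small $\delta$, we obtain
$$\tilde P\Psi-\Psi\ge\bar v-C\sqrt\delta\,V+\delta^{1/4}\big((1-\gamma')V-C\big)\ge\bar v/2.$$
Along the $\tilde P$-chain, $V$ has bounded second moments. The strong law for martingales gives $\liminf\Psi(X_n)/n\ge\bar v/2$, and the Borel–Cantelli lemma gives $V(X_n)/n\to0$. ∎

The next lemma is related to the approximation of convex preferences by concave utilities (Kannai, 1974).

**Lemma 4.4.** *Let $f:\mathbb R^d\to[0,\infty)$ be continuous, with compact convex sublevel sets and with a nonzero gradient almost everywhere. Let $\delta\in(0,1)$. There is a smooth $U$ with $\operatorname{Hess}U\ge2I$ such that the following holds for $S=e^{-U}$ and for $S=D_Q$, where $Q$ has density proportional to $e^{-U}$. For all $z$ outside a set of volume at most $\delta$, every outer unit normal of $K(z)$ at $z$ is within $\delta$ of $\nabla f(z)/|\nabla f(z)|$.*

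*Proof.* We may assume $\min f=0$. Let $E_\eta$ be the set of $z$ for which some unit vector $n'$, at distance at least $\delta$ from $\nabla f(z)/|\nabla f(z)|$, satisfies
$$\langle z'-z,n'\rangle\le0\quad\text{whenever }f(z')\le f(z)-\eta.$$
As $\eta\downarrow0$, these sets decrease to a null set. Choose $\eta_i$ so that $E_{\eta_i}\cap\{i\le f<i+1\}$ has volume at most $2^{-i-1}\delta$.

Next choose levels $0<t_1<t_2<\dots\to\infty$ so densely that the following holds. Whenever $i\le f(z)<i+1$ and $f(z)\ge\eta_i$, there is $j\ge2$ with $f(z)-\eta_i\le t_{j-1}$ and $t_{j+1}<f(z)$. Points with $f(z)<\eta_i$ lie in $E_{\eta_i}$ anyway. With $K_j=\{f\le t_j\}$, it now suffices to achieve
$$S(z)<\min_{K_{j-1}}S\quad\text{for all }j\ge2\text{ and }z\notin K_{j+1}.\tag{3}$$

Since $K_j\subset\operatorname{int}K_{j+1}$, there is a smooth convex $\psi_j\ge0$ that vanishes on $K_j$ and is at least $1$ outside $K_{j+1}$. It is obtained by mollifying and scaling the distance to a small neighborhood of $K_j$. Put $U=|z|^2+\sum_{j\ge2}c_j\psi_j$ with $c_j>0$.

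On $K_j$, the function $U$ depends only on the $c_i$ with $i<j$. These constants therefore determine a positive lower bound for $e^{-U}$ on $K_{j-1}$. They also determine one for $\int_He^{-U}$, over all halfspaces $H$ meeting $K_{j-1}$. A point $z\notin K_{j+1}$ satisfies $e^{-U(z)}\le e^{-c_j}$. It also lies in a halfspace $H$ disjoint from $K_{j+1}$, for which $\int_He^{-U}\le\pi^{d/2}e^{-c_j}$. Choosing the $c_j$ large, one after another, gives (3) for both landscapes. ∎

### 4.2 The speed in the tube

Given $s$, $y$ and $\omega$, put $w=\langle m(s)-y,\omega\rangle$ and $y^\perp=y+w\omega$. Let $\mathcal E$ be the event that $w>0$ and $y^\perp\in\operatorname{int}\Delta$. Define
$$\dot u=\langle m'(s),\,2y^\perp-y-m(s)\rangle-\tfrac12,\qquad\beta(s,y)=\mathrm E_\omega[\dot u\,1_{\mathcal E}].\tag{4}$$
The term $-\frac12$ is the inward drift forced by convexity. The term $-\langle m',y\rangle$ drives the ratchet, and it is large for runs that arrive from far away. The following estimate is proved in Appendix B.

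**Proposition 4.5.** *There are $R,L,M<\infty$, depending only on $d$, such that*
$$I_M:=\int_0^{s_*}\frac{\mu^M_{0,m(s)}(\beta(s,\cdot))}{\mu^M_{0,m(s)}(\mathrm E_\omega\ell^2)}\,ds>0.$$

*Proof of Proposition 4.2.* Fix these $R,L,M$. Constants may now depend on them. We take $a_0\le a_1$, with $a_1$ as in Lemma A.1. Let $\Delta x=v_1T$ be the step of the tube walk in $x$, started from a point with coordinates $s=\varepsilon x$ and $y$. Put $r=|y-m(s)|$.

*Step 1: expansion in $\varepsilon$.* Parametrize the run by $u=\rho t$, and put $\lambda=\varepsilon v_1/\rho$. If the planar ray misses $\Delta$, the rate switches from $a$ to $1$ at $u=\ell$. Otherwise the ray meets $\Delta$ in a chord. The rate is then $a$ before the chord and $1$ after it. On the chord, it is determined by the sign of the derivative of $F_\lambda(u)=f_0(s+\lambda u,y+u\omega)$, namely
$$F_\lambda'(u)=\lambda+2\big\langle y+u\omega-m(s+\lambda u),\ \omega-\lambda m'(s+\lambda u)\big\rangle.$$
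Since $e^{F_\lambda}$ is convex on the chord, in all cases the rate switches at a single point $u_\lambda$, and $u_0=\ell$. By (1) and the symmetry of $v_1$,
$$\mathrm E\Delta x=(1-a)\,\mathrm E\Big[\frac{v_1}\rho\int_\ell^{u_\lambda}e^{-au/\rho}du\Big].$$

On the chord, $|F'_\lambda(u)-2(u-w)|\le C|\lambda|(1+|y|)=:\delta$. So every $u$ between $\ell$ and $u_\lambda$ satisfies $|u-w|\le\delta$. Now $w$ is $r$ times the cosine of a uniform angle. For $u\le r/2$, this gives $\mathrm P_\omega(|u-w|\le\delta)\le C\delta/r$. Treating $u>r/2$ separately, we find
$$\mathrm E_\omega\int_0^\infty1\{|u-w|\le\delta\}e^{-au/\rho}du\le C\delta\min\Big\{1,\frac\rho{ar}\Big\}\le C\delta\sqrt{\frac\rho{ar}}.$$
This provides the integrable majorant $\rho^{-3/2}$, and
$$|\mathrm E\Delta x|\le C\varepsilon(1+|y|)(ar)^{-1/2}.\tag{5}$$

If $r>0$, only finitely many $\omega$ give $w=0$ or $y^\perp\in\partial\Delta$. For all other $\omega$, expanding $F_\lambda'$ at $u=w$ shows that $(u_\lambda-\ell)/\lambda\to\dot u1_{\mathcal E}$, boundedly. We apply dominated convergence first in $\omega$ and then in $(v_1,\rho)$. As $\varepsilon\to0$, this gives
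$$\frac{\mathrm E\Delta x}\varepsilon\to b_a(s,y):=(1-a)\mathrm E_\omega[k_a(w)\dot u1_{\mathcal E}],$$
where
$$k_a(w)=\mathrm E\Big[\frac{v_1^2}{\rho^2}e^{-aw/\rho}\Big]=\int_0^1(1-\rho^2)^{(d-2)/2}e^{-aw/\rho}\,\frac{d\rho}\rho.$$
By the second formula in (1),
$$\mathrm E(\Delta x)^2\to\sigma_a(s,y)=2\,\mathrm E_\omega\int_0^\ell uk_a(u)\,du+O(1+\mathrm E_\omega\ell),$$
with an error term that is uniform in $a$. Both limits remain valid if the starting point varies with $\varepsilon$ and converges to a point with $r>0$. In particular, $b_a$ and $\sigma_a$ are continuous there.

*Step 2: the limit $a\to0$.* We have $k_a(w)/\log(1/a)\to1$ locally uniformly on $(0,\infty)$, and $k_a(w)\le1+\log^+(1/(aw))$. Hence, locally uniformly on $\{r>0\}$,
$$\frac{b_a}{\log(1/a)}\to\beta,\qquad\frac{\sigma_a}{\log(1/a)}\to\mathrm E_\omega\ell^2.$$
Both quotients are bounded by $C(1+|y|^2)(1+\log^+(1/r))$.

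This bound is uniformly integrable under the invariant distributions. They have uniform exponential moments by Lemma A.1. Also $\mu^M_{a,m}(r\le t)\le\mathrm E[2t/\rho]=Ct$, since $T$ has density at most $1$.

Let $\bar b(s)$ and $\bar\sigma(s)$ be the integrals of $b_a$ and $\sigma_a$ under $\mu^M_{a,m(s)}$. By Lemma A.2, they are continuous in $s$, and $\bar b/\bar\sigma$ converges uniformly to the integrand of $I_M$. So $\int_0^{s_*}\bar b/\bar\sigma>0$ for all small $a$. Fix such an $a$.

*Step 3: averaging.* We use the averaging principle (Khasminskii, 1968) in a stationary form. Let $\nu_\varepsilon$ be the invariant distribution of $(s\bmod s_*,y)$ for the tube walk. By Lemmas A.1 and A.2, the $\nu_\varepsilon$ are tight. Every limit point as $\varepsilon\to0$ is invariant for the kernel that fixes $s$ and moves $y$ by the planar chain. By uniqueness, it has the form $\nu(ds)\,\mu^M_{a,m(s)}(dy)$.

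The functions $\mathrm E\Delta x/\varepsilon$ are uniformly integrable under $\nu_\varepsilon$. Indeed, during a run with $\rho\ge\varepsilon$, the component of $y-m(s)$ along $\omega$ grows at speed at least $\rho/2$. Therefore $\nu_\varepsilon(r\le t)\le C(t+\varepsilon^2)$. By (5) and the bound $|\mathrm E\Delta x|\le1/a$, the set $\{r\le t\}$ contributes $O(\sqrt t+\varepsilon)$.

Put $q=2\bar b/\bar\sigma$, and let $\bar q>0$ be its mean over a period. Choose $\psi$ with $\psi'(s)=\exp\int_0^s(\bar q-q)$. Then $\psi(s)-cs$ is periodic for some $c>0$, and
$$\psi'\bar b+\tfrac12\psi''\bar\sigma=\tfrac12\bar q\,\psi'\bar\sigma>0.$$
By stationarity and Taylor's formula,
$$\frac c\varepsilon\,\nu_\varepsilon(\mathrm E\Delta x)=\frac{\nu_\varepsilon\big(\mathrm E[\psi(s+\varepsilon\Delta x)-\psi(s)]\big)}{\varepsilon^2}=\nu_\varepsilon\Big(\psi'\frac{\mathrm E\Delta x}\varepsilon+\frac{\psi''}2\mathrm E(\Delta x)^2\Big)+o(1).$$
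Along a convergent subsequence, the right-hand side tends to $\nu(\frac12\bar q\psi'\bar\sigma)>0$. ∎

**Remark 4.6.** The velocity is often drawn from a ball instead of a sphere. Theorem 4.1 holds in that setting too. The tube computation uses only the law of the first three coordinates of $v$, and this law is the same for the unit ball of $\mathbb R^d$ as for the unit sphere of $\mathbb R^{d+2}$. The remaining arguments need only bounded speeds and a transition density that is bounded below on compact sets.

## 5 Discussion

A single ordinal comparison can keep an organism near the center of any landscape, provided that it refers to the last turning point. The mean step is then an average of inward normals to one convex contour. With the most recent position as the point of comparison, the length of a run depends on how different contours lie relative to each other. In dimension at least three, and for a strong response, this dependence can reverse the drift. The stationarity assumed by Betken and Schnurr (2024) is thus available for the anchored walk in every landscape, whereas for the local walk it is a real restriction on $Q$.

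Theorem 4.1 is an existence result. The threshold $a_0$ is not explicit, the distribution $Q$ depends on $a$, and we make no claim about realistic parameters for any species. The construction needs a two-dimensional cross-section, so it says nothing about planar tracks. We do not know whether the local walk is confined in every planar landscape. Nor do we know whether a sufficiently weak response confines it in every landscape of a given dimension.

## Appendix A. Invariant distributions

In both appendices, $c,C>0$ and $\gamma<1$ denote constants that depend only on $d$ and may change from line to line. Constants $c_R,C_R$ may also depend on $R$. We often use the following fact: a ray with uniform direction meets a disc of radius $r$, centered within distance $t\ge r$, with probability at least $r/(\pi t)$.

Let $\ell_0$ be the length of the part of $[y,Y^*]$ outside $W_M$. The complement of $W_M$ consists of sectors at the vertices and half-strips over the sides. Let side $i$ have length $l_i$ and outer normal $n_i$. Let $h_i(y)\le g(y)$ be the positive part of the signed distance from $y$ to its line.

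Along $[y,Y^*]$, the function $g$ does not increase. So the segment spends a length of at most $2g(y)$ in each sector. In half-strip $i$, the function $g$ is the signed distance to side $i$, which is affine along the whole ray. The length spent there is therefore at most $\min\{h_i(y)/|\langle\omega,n_i\rangle|,\ l_i+g(y)\}$. Hence
$$\mathrm P(\ell_0>t)\le Cg(y)/t,\qquad\mathrm E\ell_0^2\le Cg(y)^2+C\sum_ih_i(y)l_i.\tag{6}$$
The same argument, applied to $\Lambda$, gives for $y\in W_M$
$$\mathrm P(\ell>t,\ Y^*\notin\Lambda)\le Cg_\Lambda(y)/t.\tag{7}$$

**Lemma A.1.** *There are $\theta,a_1>0$, depending only on $d$, such that the following holds for $a\le a_1$.*

*(i) The planar chain and the tube walk satisfy $\mathrm Ee^{\theta g(Y')}\le\gamma e^{\theta g(y)}+C$.*

*(ii) The transition density of the planar chain is bounded below, uniformly in $a$, on bounded sets of pairs $(y,y')$ with $\langle y'-y,n_m(y')\rangle>0$.*

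*(iii) For $a=0$,*
$$\mathrm E|Y'|^{1/2}\le\gamma|y|^{1/2}+C(L+g(y))^{1/2},\qquad\mathrm E|Y'|^2\le\gamma|y|^2+C(L^2+\mathrm E\ell_0^2).$$

*(iv) If $M<\infty$ or $a=0$, the planar chain has a unique invariant distribution. So does the chain $(s\bmod s_*,y)$ of the tube walk, for $a>0$. Under these distributions, $e^{\theta g}$ has mean at most $C$. For fixed $R$ and $L$, the $\mu^M_{0,m}$ are tight, uniformly in $M\le\infty$ and $m$.*

*Proof.* (i) The function $g$ does not increase while the rate is $a$. Afterwards it increases by at most a standard exponential variable.

Let $g(y)\ge2k$ and $a\le1/k$. With probability at least $c$, the direction $\omega$ is within $\pi/6$ of the direction to the nearest point of $W_M$, and the clock of rate $a$ does not ring before planar distance $k$. In this case $g$ first drops by at least $k/2$. Thus
$$\mathrm Ee^{\theta g(Y')}\le(1-\theta)^{-1}\big(1-c+ce^{-\theta k/2}\big)e^{\theta g(y)}.$$
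Take $\theta=c/4$, then $k$ large, and $a_1=1/k$.

(ii) For such pairs, $u=|y'-y|$ exceeds $\ell$. The density of $\rho T$ at $u$ is then at least $\mathrm E[\rho^{-1}e^{-u/\rho}]$.

(iii) Once the segment $[y,Y^*]$ has entered $W_M$, the function $g_\Lambda$ does not increase along it. Since $0\in\Lambda\subset B(0,2L)$, we always have $|Y^*|\le|y|+\ell_0+2L$.

With probability at least $c$, we even have $|Y^*|\le|y|/2+2L$. For $|y|\le10M$, this holds because the region $W_M\cap\{g_\Lambda\le|y|/2\}$ contains a sector of angle $\pi/4$ and radius $|y|/10$ at the origin. For $|y|>10M$, use the region $\{g\le|y|/4\}$. Both inequalities now follow, the first one with (6).

(iv) Existence, the moment bound and tightness follow from (i), (iii) and the Feller property, which is verified in the proof of Lemma A.2. No two one-step laws are mutually singular. For the planar chain, this follows by applying (ii) to points $y'$ with large $g(y')$. Distinct ergodic invariant distributions are mutually singular, so there is only one. ∎

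**Lemma A.2.** *Consider a sequence of these chains, with tight invariant distributions $\nu_k$, whose parameters converge. The limits $a\to0$, $M\to\infty$ and $\varepsilon\to0$ are allowed. Then every weak limit point $\nu$ of the $\nu_k$ is invariant for the limiting kernel.*

*Suppose also that $\varphi_k(y_k)\to\varphi(y)$ whenever $y_k\to y$, for all states $y$ outside a $\nu$-null set, and that the $\varphi_k$ are uniformly integrable under $\nu_k$. Then $\nu_k(\varphi_k)\to\nu(\varphi)$ along the corresponding subsequence.*

*Proof.* Outside a null set, the normal fields are continuous in the position and in the parameters. By (2), when the starting points converge, the rates converge for almost all $(v,t)$. So the one-step laws converge weakly. Both assertions follow from the extended continuous mapping theorem. ∎

## Appendix B. A geometric proof of Proposition 4.5

Throughout, $a=0$ and $m\in\Gamma$. We write $\mu_m=\mu^\infty_{0,m}$ for the invariant distribution in the untruncated wedge. Let $h(y)=(y_2-y_1)_+/\sqrt2$ be the height above the upper side of $W$. Let $\kappa(y)$ be the probability that the ray from $y$ meets $\Delta$, so that
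$$\frac{cR}{R+|y|}\le\kappa(y)\le\frac{CR}{R+|y|}.$$
With $\tilde\kappa_m(y)=\mathrm P_\omega(\mathcal E)\le\kappa(y)$, define
$$N(m)=\mu_m(\kappa),\qquad A(m)=\mu_m(h),\qquad F(m)=(F_1,F_2)=\mu_m(y\,\tilde\kappa_m).$$
For $M=\infty$, the construction is symmetric under $y_2\mapsto-y_2$. Hence $N$ and $F_1$ take the same values at $(m_1,R)$ and $(m_1,-R)$.

**Lemma B.1.** *Let $R$ be large, $L\ge10R$ and $M=\infty$.*

*(i) $\mu_m(\varphi)\le CN(m)$, where $\varphi=g+g_\Lambda/(R+|y|)$.*

*(ii) $A\ge c_RN$ on $\Gamma$, and $A\ge cN$ on the top side of $\Gamma$.*

*(iii) $A\le\eta_RN$ on the bottom side of $\Gamma$, where $\eta_R$ does not depend on $L$ and tends to $0$ as $R\to\infty$.*

*(iv) For fixed $R$, we have $\sup_\Gamma N\to0$ as $L\to\infty$.*

*Proof of Proposition 4.5.* Let $\Theta_M(m)=\mu^M_{0,m}(\mathrm E_\omega\ell^2)$ be the denominator in $I_M$. We first show that, as $M\to\infty$,
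$$c_1A(m)-o(1)\le\Theta_M(m)/M\le C_1A(m)+o(1),\tag{8}$$
uniformly on $\Gamma$, where $c_1$ and $C_1$ depend only on $d$.

For the lower bound, let $h(y)>0$ and $|y|\le M/4$. With probability at least $ch(y)/M$, the ray enters $W_M$ through the far half of its upper side. In that case $\ell\ge M/4$.

For the upper bound, $\ell\le|Y'-y|$ gives $\Theta_M\le4\mu^M_{0,m}(|y|^2)$. The lower slanted side of $W_M$ has length $O(M^{2/3})$. For the bottom and right sides, $h_i(y)>0$ forces $|y|\ge M^{2/3}$. So (6) and Lemma A.1 give
$$\Theta_M\le C\Big(L^2+M^{2/3}+M\mu^M_{0,m}(h)+M\mu^M_{0,m}\big(g1_{\{|y|\ge M^{2/3}\}}\big)\Big).$$
The last integral tends to zero, by tightness and the moment bound. Also $\mu^M_{0,m}(h)\to A(m)$ uniformly on $\Gamma$, by Lemma A.2. This proves (8).

We turn to the numerator. By (4), the function $\beta$ is bounded, and
$$|\beta(s,y)+\langle m'(s),y\rangle\tilde\kappa_{m(s)}(y)|\le\kappa(y).$$
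By Lemma A.2, the numerator converges uniformly to a value within $N(m)$ of $-\langle m',F(m)\rangle$.

Since $|y_2|\le R+g_\Lambda$, Lemma B.1(i) gives $|F_2|\le C_RN$.

To bound $F_1$, consider the set $\mathcal C=\{y_1\ge1000R,\ |y_2|\le y_1/1000\}$. If a ray from $y\in\mathcal C$ meets $B((m_1,0),R/100)$, then $y^\perp$ is within $R/30$ of $(m_1,0)$, and $\mathcal E$ occurs. Hence $y_1\tilde\kappa_m\ge cR$ on $\mathcal C$. Outside $\mathcal C$ we have $\kappa+\varphi\ge c_R$, so the complement of $\mathcal C$ has measure at most $C_RN$. Everywhere, $|y|\tilde\kappa_m\le CR$. By Lemma B.1(iv), it follows that $F_1\ge cR$ for large $L$.

Now integrate around $\Gamma$. The quantity $-\langle m',F\rangle$ equals $|m'|F_1$ on the bottom side and $-|m'|F_1$ on the top side. On the vertical sides, its modulus is at most $C_RN$. By (8), the symmetry, and Lemma B.1(ii) and (iii),
$$\liminf_{M\to\infty}MI_M\ge\Big(\frac1{C_1\eta_R}-\frac1{c_1c}\Big)\int_{R/4}^{R/3}\frac{F_1(m_1,R)}{N(m_1,R)}\,dm_1-C_R.$$
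Choose $R$ so large that the bracket is at least $1$. By Lemma B.1(iv), the integral tends to infinity with $L$, while $C_R$ does not depend on $L$. Choose $L$ so that the right-hand side is positive, and finally choose $M$ large. ∎

*Proof of Lemma B.1.* Let $(Y_j)$ be the stationary chain. Let $Y_j^*$ be the best point of the ray from $Y_{j-1}$ through $Y_j$, so that $|Y_j-Y_j^*|=\xi_j$. Then $N=\mathrm P(Y_0^*\in\Delta)$. Let $J$ be the first $j\ge1$ with $Y_j^*\in\Lambda$. By Kac's formula, for $\psi\ge0$,
$$\mu_m(\psi)=\mathrm E\Big[1\{Y_0^*\in\Lambda\}\sum_{j=0}^{J-1}\psi(Y_j)\Big].\tag{9}$$

*Proof of (i).* A step from $y$ has the following properties.

- We always have $g(Y^*)\le g(y)$ and $g_\Lambda(Y^*)\le g_\Lambda(y)+\ell_0$.
- Each of $g$ and $g_\Lambda$ is at least halved at $Y^*$ with probability at least $c$. For $g_\Lambda$, note that the region $W\cap\{g_\Lambda\le t/2\}$ contains $(b+W)\cap B(b,t/2)$ for every $b\in\Lambda$.
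- The ray meets $\Lambda$ with probability at least $c/(1+g_\Lambda(y))$.

By (6), the function $V=1+\sqrt{g_\Lambda}+C'g$ satisfies $\mathrm EV(Y')\le\gamma V(y)+C$ for a suitable $C'$. On each sublevel set of $V$, the probability of $Y^*\in\Lambda$ is bounded below. After adding a large constant to $V$ and increasing $\gamma<1$, we therefore have $\mathrm E[V(Y');Y^*\notin\Lambda]\le\gamma V(y)$. Since $\varphi\le1+g$ and $g\le g_\Lambda$, this yields
$$\mathrm P_y(J>j)\le C\gamma^j(1+g_\Lambda(y)),\qquad\mathrm E_y\sum_{j<J}\varphi(Y_j)\le C(1+g_\Lambda(y)).\tag{10}$$
In $W$ we have $\ell_0=0$, so there the same argument applies to $(1+g_\Lambda)^2$. Given $Y_0^*\in\Lambda$, it shows that
$$\mathrm E\big[(1+g_\Lambda(Y_j))^2;\ j<J,\ Y_0,\dots,Y_{j-1}\in W\big]\le C\gamma^j.\tag{11}$$

We claim that, given the past up to $Y_0^*=y^*\in\Lambda$,
$$\mathrm E\sum_{j<J}\varphi(Y_j)\le C\kappa(y^*).\tag{12}$$
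For $r=|y^*|\le10R$, this follows from (10). Let $r>10R$, so that $B(y^*,r/2)\subset W$. Let $J'$ be the first $j\ge0$ with $|Y_j-Y_{j-1}|>r/(4(j+1)^2)$, where $Y_{-1}$ is read as $y^*$.

Before $J'$, the chain stays in $B(y^*,r/2)$, where $\varphi\le2g_\Lambda/r$. By (11), these times contribute at most $C/r$.

For $y\in W$, (7) gives
$$\mathrm E\big[1+g_\Lambda(Y');\ Y^*\notin\Lambda,\ |Y'-y|>t\big]\le C(1+g_\Lambda(y))^2/t.$$
Together with (11), this implies
$$\mathrm E[1+g_\Lambda(Y_{J'});\,J'<J]\le\frac Cr\sum_j(j+1)^2\gamma^j.$$
By (10), the times from $J'$ on also contribute at most $C/r$. This proves (12).

Finally, $\kappa(Y_0)\ge c\kappa(Y_0^*)$ when $\xi_0\le1$. So (9) and (12) give (i).

*Proof of (ii).* The set $\Delta^+=\{g_\Delta\le1\}$ has measure at least $cN$. Lemma A.1(ii) applies to steps from $\Delta^+$ into a fixed disc on which $h\ge2$. This gives $A\ge c_RN$.

Now let $m$ lie on the top side, and let $H(y)=(y_2-y_1)/\sqrt2$, so that $H(m)\ge0.47R$. From $y\in\Delta^+$, the ray meets $B(m,R/20)$ with probability at least $c$. Along such a ray, $H$ increases at rate at least $c$.

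We claim that $H(Y^*)\ge-C$ on this event. The other two inequalities defining $\Delta$ are violated at $y$ by at most a constant, and they hold on $B(m,R/20)$ with a margin of order $R$. So they hold on the way to this disc, except on an initial piece of bounded length. Hence either $H(y)\ge-C$, or the ray meets $\Delta$ and leaves it through the upper side. In the second case, the distance to $m$ is still decreasing at the exit point. That point is then $Y^*$, and $H(Y^*)=0$.

It follows that $h(Y')\ge1$ with probability at least $c$. Thus $A\ge cN$.

*Proof of (iii).* Let $m$ lie on the bottom side. Then $t_0=g_\Delta(m)\in[0.47R,0.54R]$, and the nearest point of $\Delta$ has first coordinate in $[5R/8,2R/3]$. For $i=1,2,3$, put
$$O_i=B(m,t_0+iR/150),\qquad\Delta_i=\Delta\cap O_i.$$
The cap $O_3\cap W$ lies within $0.15R$ of that nearest point, so it is contained in $\Delta$. Also $h=0$ on $O_3$. The region $\Delta_1$ contains a disc of radius $R/300$. So the ray from $y$ meets $\Delta_1$ with probability at least $c\kappa(y)$, which is at least $c$ on $O_3$.

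Let $i\in\{1,2\}$ and $Y_0^*\in\Delta_i$. Let $E_i$ be the event that some $Y_j$ or $Y_j^*$ leaves $O_{i+1}$ before the next best point in $\Delta_i$. As long as the run stays in $O_3$, a step increases the distance to $m$ by at most $\ell_0+\xi$. Moreover, $g(Y_j)\le\xi_0+\dots+\xi_j$. By (6), the sum $Z_k$ of $\xi_0$ and the first $k$ terms $\ell_0+\xi$ is therefore tight, uniformly in $R$, $L$ and $m$. Hence, for every $k$,
$$\mathrm P(E_i)\le(1-c)^k+\mathrm P(Z_k>R/150).$$
So $\mathrm P(E_i)\le\eta$, where $\eta\to0$ as $R\to\infty$, uniformly in $L$ and $m$.

Apply (9) to $h$, and distinguish two cases.

If $Y_0^*\in\Delta_2$, the sum vanishes outside $E_2$. By Hölder's inequality and (10), its conditional mean is at most
$$\sum_j\big(\mathrm Eg(Y_j)^2\big)^{1/2}\,\mathrm P(J>j)^{1/4}\,\eta^{1/4}\le C\eta^{1/4}.$$
This case contributes at most $C\eta^{1/4}N$.

By (12), the case $Y_0^*\in\Lambda\setminus\Delta_2$ contributes at most $C\,\mathrm P(Y_0^*\in\Lambda\setminus\Delta_2,\ Y_1^*\in\Delta_1)$. Between two successive best points in $\Delta_1$, such a transition occurs at most once, and only on $E_1$. Its stationary probability is therefore at most $\eta N$. This proves (iii).

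*Proof of (iv).* On the rectangle $\mathcal R=[3R,4R]\times[3R/2,2R]$ we have $n_m=(0,1)$. Lemma A.1(ii), applied to steps from $\Delta^+$, gives $\mu_m(\mathcal R)\ge c_RN$.

Let $t$ be a power of two with $10R\le t\le L/2$. With probability at least $c/t$, the ray from a point of $\mathcal R$ enters $\Lambda$ through $(t,2t]\times\{R\}$. The entry point $y^*$ is then the best point, because $g_\Delta$ increases afterwards. The disc $B(y^*,t/4)$ lies in $W$ and is disjoint from $\mathcal R$.

As long as the chain stays in this disc, the mean of $g_\Lambda(Y_j)$ remains bounded, by the halving property in the proof of (i). The segment $[Y_j,Y^*_{j+1}]$ lies in the strip $\{|y_2|\le R+g_\Lambda(Y_j)\}$. So its length exceeds $u$ with probability at most $C(R+g_\Lambda(Y_j))/u$. Each step, truncated at $t$, thus has mean at most $CR\log t$. By Markov's inequality, with probability at least $1/2$ the chain stays in the disc for at least $\lfloor ct/(R\log t)\rfloor$ steps.

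The entry events are disjoint for different $t$. By Kac's formula for the return time to $\mathcal R$,
$$\frac1{\mu_m(\mathcal R)}\ge\sum_{t=2^j\in[10R,\,L/2]}\frac ct\Big\lfloor\frac{ct}{R\log t}\Big\rfloor.$$
The right-hand side tends to infinity with $L$, since $\sum_j1/j$ diverges. Hence $N\to0$ uniformly on $\Gamma$. ∎

## References

Alt, W. (1980). Biased random walk models for chemotaxis and related diffusion approximations. *J. Math. Biol.* 9.

Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* 88.

Betken, A. and Schnurr, A. (2024). Depth patterns and their applications in animal tracking. arXiv:2401.13532.

Bouin, É., Evans, J. and Ziviani, L. (2025). Sub-exponential tails in biased run and tumble equations with unbounded velocities. arXiv:2505.08061.

Büttiker, M. (1987). Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.

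Calvez, V., Raoul, G. and Schmeiser, C. (2015). Confinement by biased velocity jumps: aggregation of *Escherichia coli*. *Kinet. Relat. Models* 8. arXiv:1404.0643.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20.

Evans, J. and Yoldaş, H. (2023). On the asymptotic behaviour of a run and tumble equation for bacterial chemotaxis. *SIAM J. Math. Anal.* 55. arXiv:2103.16524.

Evans, J. and Yoldaş, H. (2024). Trend to equilibrium for run and tumble equations with non-uniform tumbling kernels. arXiv:2307.03469.

Hazan, E., Levy, K. Y. and Shalev-Shwartz, S. (2015). Beyond convexity: stochastic quasi-convex optimization. *Adv. Neural Inf. Process. Syst.* 28.

Kannai, Y. (1974). Approximation of convex preferences. *J. Math. Econom.* 1.

Khasminskii, R. Z. (1968). On the principle of averaging the Itô's stochastic differential equations. *Kybernetika* 4.

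Landauer, R. (1988). Motion out of noisy states. *J. Stat. Phys.* 53.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Mischler, S. and Weng, Q. (2017). On a linear runs and tumbles equation. *Kinet. Relat. Models* 10. arXiv:1602.03474.

Stroock, D. W. (1974). Some stochastic processes which arise from a model of the motion of a bacterium. *Z. Wahrsch. Verw. Gebiete* 28.

Tailleur, J. and Cates, M. E. (2009). Sedimentation, trapping, and rectification of dilute bacteria. *EPL* 86, 60002.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congress of Mathematicians, Vancouver*, Vol. 2.
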